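\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\G}{\Gamma}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bN}{\mathbf N}
\newcommand{\cG}{\mathcal G}
\newcommand{\HC}{\mathrm{HC}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title[Entropy factorization under a weighted spectral condition]{Entropy factorization under a spectral condition weighted by the marginals}
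\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $q$-state spin systems on $n$ sites with pair interactions and no hard constraints. Caputo, Chen and Parisi proved an approximate Shearer inequality for such systems when the interaction matrix is positive semidefinite with norm at most $1$, the constant being $O(n)$ at norm $1$. We show that if every one-site marginal probability is within $p$ of $0$ or $1$, then the inequality holds with constant $2$ for all interaction matrices of norm at most $c\log(1/p)$, where $c>0$ is a small absolute constant. For zero-field Potts models with couplings of arbitrary signs, including the Potts spin glass, this raises the admissible inverse temperature from order $1$ to order $\log q$ as $q\to\infty$. That order is optimal both for the mean field ferromagnet and for the spin glass. The proof is a continuity argument based on the extremizers of a hypercontractive inequality. We also show that, under the original hypotheses and for arbitrary fields, the constant $O(n)$ can be replaced by the optimal $O(\sqrt n)$.
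\end{abstract}

\maketitle

\section{Introduction}

Let $J$ be a real symmetric $n\times n$ matrix. The Potts model with $q$ colors, couplings $J$ and self potentials $\psi_i$ is the probability measure on $[q]^n$ defined by
\begin{equation}\label{eq:potts}
\mu(\si)\propto\exp\Big(\sum_{i,j}J_{ij}\ind_{\si_i=\si_j}+\sum_i\psi_i(\si_i)\Big).
\end{equation}
When the couplings are weak, relative entropy with respect to $\mu$ should behave almost as it does for a product measure. The approximate Shearer inequality of Caputo and Parisi \cite{CP} is a strong form of this statement. It bounds the entropy by any weighted sum of conditional entropies of blocks, and so controls the mixing time of every heat-bath block dynamics.

For couplings of both signs, a good measure of weakness has to see cancellations. Bauerschmidt and Bodineau \cite{BB} found that a bound on the width of the spectrum of $J$ gives a log-Sobolev inequality for Ising spins. Spectral gap and entropy estimates for the Glauber dynamics followed in \cite{EKZ,AJKPV,CE}. Caputo, Chen and Parisi \cite{CCP} then treated general $q$-state interactions and general blocks. In the case \eqref{eq:potts}, their main theorem says that if $0\le J\le(1-\delta)\mathrm{Id}$, then the approximate Shearer inequality holds with constant at most $\min\{1/\delta,en\}$, whatever the self potentials.

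The mean field examples discussed in \cite{CCP} show two gaps in this theorem. First, its threshold does not depend on $q$, whereas the high temperature phase of the mean field Potts model extends to couplings of norm of order $\log q$ \cite{Cuff}. Second, at $\delta=0$ it gives a constant of order $n$, whereas the critical Curie--Weiss model has a constant of order $\sqrt n$.

The first gap is inherent in the method. The proof in \cite{CCP} bounds covariances uniformly over all external fields. A field can suppress all colors but two, and for two colors the threshold $1$ is sharp. Thresholds of order $\log q$ are known for ferromagnetic models on the complete graph \cite{Cuff} and on graphs of bounded degree \cite{BGP,BCCPSV}, where the row sums $\sum_j|J_{ij}|$ stay bounded as $n$ grows. The recent degree-free theorem of Guo and Pan \cite{GP} assumes a lower bound on the marginals under all pinnings, which again forces bounded row sums. In a spin glass these sums are of order $\sqrt n$. For the Sherrington--Kirkpatrick model, where $q=2$, the spectral threshold has been improved by constant factors in \cite{AKV,Wang,BLO}, and a spectral gap in the whole zero-field high temperature phase is the subject of \cite{OAI}. We know of no earlier spectral criterion for signed couplings whose threshold diverges with $q$.

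Our main result, Theorem \ref{th:main}, is such a criterion. Site $i$ receives the weight $\log(1/p_i)$, where $p_i$ measures how far the probabilities $\mu(\si_i=a)$ are from $\{0,1\}$. If the interaction matrix is smaller than a fixed small multiple of these weights, as a quadratic form, then the approximate Shearer inequality holds with constant at most $2$. Only the marginals of $\mu$ itself enter, and not those of its pinnings or tilts. For \eqref{eq:potts} with zero field the marginals are uniform, and the condition becomes $\|J\|\le c\log q$. We prove that the order $\log q$ is also the correct one for the Potts spin glass. Our constant $c$ is small, so the gain in the threshold is an asymptotic one, for large $q$ or strongly biased spins. Our second result, Theorem \ref{th:crit}, closes the second gap for every $q$ and all fields.

The proof of Theorem \ref{th:main} uses the Gaussian field that makes the spins conditionally independent, as in \cite{BB}. The passage from this field to arbitrary blocks is taken from \cite{CE,CCP}. In place of a covariance bound, we prove that the spins and the field form a hypercontractive pair. Tilting by an extremizer of the hypercontractive inequality gives a measure that satisfies the inequality with constant $1$. We use this to show that a weak hypercontractive estimate implies a stronger one. We then switch on the interaction continuously, adjusting the fields so that the marginals stay fixed. The property of extremizers is a form of the convex envelope description of hypercontractivity \cite{Nair}, and the interpolation is the one behind Plefka's expansion \cite{Plefka}. The new step is the self-improvement statement, Proposition \ref{prop:boot}.

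\section{Setting and main results}

\subsection{Spin system}
Fix $n\ge1$ and $q\ge2$, and let $V=[n]$ and $\Omega=[q]^V$. A spin system is a probability measure on $\Omega$ of the form
\begin{equation}\label{eq:spin}
\mu(\si)\propto\exp\Big(\sum_{i,j\in V}\varphi_{i,j}(\si_i,\si_j)+\sum_{i\in V}\psi_i(\si_i)\Big),
\end{equation}
with real potentials such that $\varphi_{i,j}(a,b)=\varphi_{j,i}(b,a)$. Its interaction matrix is the symmetric $qn\times qn$ matrix $\G(i,a;j,b)=\varphi_{i,j}(a,b)$. We write $\lambda(\cdot)$ for the largest eigenvalue and $\|\cdot\|$ for the operator norm. Inequalities between symmetric matrices refer to quadratic forms.

\subsection{Entropy factorizations and block dynamics}
For a probability measure $\nu$ and $f\ge0$, let $\Ent_\nu f=\nu(f\log f)-\nu(f)\log\nu(f)$, and abbreviate $\Ent f=\Ent_\mu f$. For $A\subset V$, let $\Ent_Af$ be the entropy of $f$ under $\mu(\cdot\,|\,\si_{A^c})$. Relative entropy is denoted by $H(\cdot\,|\,\cdot)$. Given a probability vector $\alpha=(\alpha_A)_{A\subset V}$, put $\gamma(\alpha)=\min_i\sum_{A\ni i}\alpha_A$.

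\begin{definition}
The \emph{Shearer constant} $C(\mu)$ is the least $C$ such that the approximate Shearer inequality
\begin{equation}\label{eq:shearer}
\gamma(\alpha)\Ent f\le C\sum_{A\subset V}\alpha_A\,\mu(\Ent_Af)
\end{equation}
holds for all $\alpha$ and all $f\ge0$.
\end{definition}

By Shearer's inequality, product measures have $C(\mu)=1$; see \cite{CP,CCP}. The $\alpha$-Gibbs sampler picks a block $A$ with probability $\alpha_A$ and resamples it from $\mu(\cdot\,|\,\si_{A^c})$. One step contracts relative entropy with respect to $\mu$ by the factor $1-\gamma(\alpha)/C(\mu)$ \cite[Section 2.3]{CCP}. By Pinsker's inequality, its mixing time therefore satisfies
\begin{equation}\label{eq:mix}
T_{\rm mix}\le\Big\lceil\frac{C(\mu)}{\gamma(\alpha)}\log\Big(8\log\frac1{\min_\si\mu(\si)}\Big)\Big\rceil .
\end{equation}

\subsection{Main results}
For $i\in V$ define
\begin{equation}\label{eq:pi}
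p_i=\max_{a\in[q]}\,\min\{\mu(\si_i=a),\,\mu(\si_i\ne a)\},\qquad L_i=\log(1/p_i).
\end{equation}
One always has $0<p_i\le1/2$. The number $p_i$ is small if all colors are unlikely at $i$, and also if one color is very likely. Let $D$ be the diagonal $qn\times qn$ matrix with $D(i,a;i,a)=L_i$, and set
\[
\kappa=\big\|D^{-1/2}\,\G\,D^{-1/2}\big\|.
\]

\begin{theorem}\label{th:main}
Let $K=3\cdot10^4$. Every spin system \eqref{eq:spin} with $\kappa\le1/K$ satisfies
\[
C(\mu)\le1+K\kappa .
\]
In particular, if $p_i\le p$ for all $i$ and $\|\G\|\le K^{-1}\log(1/p)$, then $C(\mu)\le2$.
\end{theorem}

Here $\G$ need not be positive semidefinite, and nothing is assumed about the signs of its entries, its row sums or the underlying graph. The self potentials enter only through the $p_i$. Some dependence on them is unavoidable, as explained in the introduction. We have not optimized $K$, and for moderate values of $p$ the range $\lambda(\G)<1$ of \cite[Theorem 2.2]{CCP} remains the larger one.

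\begin{corollary}\label{cor:potts}
Let $\mu$ be the Potts model \eqref{eq:potts} with $\psi\equiv0$. If $\|J\|\le K^{-1}\log q$, then $C(\mu)\le1+K\|J\|/\log q$. In this case every $\alpha$-Gibbs sampler has mixing time $O(\gamma(\alpha)^{-1}\log(2+n\log q))$, with an absolute implied constant.
\end{corollary}

\begin{proof}
We have $\G=J\otimes\mathrm{Id}_q$, and $p_i=1/q$ by symmetry, so $\kappa=\|J\|/\log q$. The exponent in \eqref{eq:potts} is at most $n\|J\|$ in absolute value. Hence $\min_\si\mu(\si)\ge q^{-2n}$, and \eqref{eq:mix} applies.
\end{proof}

The same proof works, with $\|\G\|$ in place of $\|J\|$, for any system with $\psi\equiv0$ that is invariant under a transitive group of permutations of the colors.

Up to the value of $K$, neither the hypothesis nor the conclusion of Theorem \ref{th:main} can be improved. Consider the zero-field mean field model $J_{ij}=\beta/n$, for which $\beta=\kappa\log q$. In \eqref{eq:shearer} take $\alpha$ uniform on singletons, and let $f$ be the indicator of a constant configuration. This configuration has probability at most $e^{\beta n}q^{-n}$, so
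\[
C(\mu)\ge\frac{\log q-\beta}{\log\big(1+(q-1)e^{-2\beta(n-1)/n}\big)} .
\]
Let $n\to\infty$ and then $q\to\infty$. The right side tends to $(1-\kappa)/(1-2\kappa)\ge1+\kappa$ if $\kappa<1/2$, and to infinity if $1/2\le\kappa<1$.

The zero-field Potts spin glass is the model \eqref{eq:potts} with $\psi\equiv0$ and $J=\beta n^{-1/2}W$, where $\beta\ge0$, $W$ is symmetric, and $(W_{ij})_{i\le j}$ are independent standard Gaussians. The range covered by \cite[Corollary 2.5]{CCP} is $\beta<1/4$, for every $q$.

\begin{corollary}\label{cor:glass}
Fix $q\ge2$ and $\beta\le(3K)^{-1}\log q$. With probability tending to one as $n\to\infty$, the zero-field Potts spin glass satisfies $C(\mu)\le1+3K\beta/\log q$.
\end{corollary}

\begin{proof}
With probability tending to one, $\|W\|\le3\sqrt n$. Apply Corollary \ref{cor:potts}.
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $q\ge1000$ and $\beta>4\log q$. With probability tending to one as $n\to\infty$, the zero-field Potts spin glass satisfies $C(\mu)\ge n/(2q)$.
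\end{proposition}

Thus, for large $q$, dimension-free factorization in the Potts spin glass ends at inverse temperatures of order exactly $\log q$. The obstruction is the color symmetry breaking found by Mourrat \cite{Mourrat}. In the range of Corollary \ref{cor:glass}, by contrast, the color frequencies are typically within $O(n^{-1/2})$ of uniform; see \eqref{eq:colors}. This may be compared with the work of Kim \cite{Kim}, who proves color symmetry for $\beta$ up to order $\sqrt{\log q}$.

For two colors, Theorem \ref{th:main} is a statement about strongly magnetized systems.

\begin{corollary}\label{cor:ising}
Let $\mu(x)\propto\exp(\frac12\scalar x{Jx}+\scalar hx)$ on $\{-1,1\}^n$, with $J$ symmetric. Suppose that each spin takes its less likely value with probability at most $p$, and that $\|J\|\le K^{-1}\log(1/p)$. Then $C(\mu)\le2$.
\end{corollary}

\begin{proof}
Since $\frac12x_ix_j=\ind_{x_i=x_j}-\frac12$, we may take $\G=J\otimes\mathrm{Id}_2$.
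\end{proof}

Glauber dynamics in strong fields is studied in \cite{BER,PS}, under the assumption that all small principal submatrices of $J$ have small norm. Corollary \ref{cor:ising} does not need this assumption. Its hypothesis concerns the marginals rather than the fields, however, so the results are not directly comparable.

Finally, we return to estimates that are uniform in the self potentials.

\begin{theorem}\label{th:crit}
There is an absolute constant $K'$ such that, for all $n$ and $q$, every spin system \eqref{eq:spin} with $\G$ positive semidefinite satisfies
\[
C(\mu)\le K'\sqrt n\,\exp\big(K'n(\lambda(\G)-1)_+^2\big).
\]
\end{theorem}

Under the hypotheses of \cite[Theorem 2.2]{CCP}, the bound $\min\{1/\delta,en\}$ therefore improves to $\min\{1/\delta,K'\sqrt n\}$. Moreover, a bound of order $\sqrt n$ persists for $\lambda(\G)\le1+O(n^{-1/2})$. The Curie--Weiss model shows that both the order $\sqrt n$ and the width of this window are optimal \cite{DLP}. The critical order $\sqrt n$ was known for single-site updates when $q=2$ \cite{CCYZ}, and for all blocks in the Curie--Weiss model \cite[Corollary 2.4]{CCP}. See \cite{GSV} for the corresponding window in approximate counting for Ising models.

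\section{Proof of Theorem \ref{th:main}}

\subsection{Binary variables and the Gaussian field}\label{sec:field}
Encode $\si$ by the vector $\eta=\eta(\si)\in\bbR^{qn}$ with $\eta^i_a=\ind_{\si_i=a}$. For $x\in\bbR^{qn}$, we write $x^i\in\bbR^q$ for its $i$-th block and $|x|$ for its Euclidean norm. Consider a measure of the form
\begin{equation}\label{eq:quad}
\mu(\si)\propto\exp\big(\tfrac12\scalar\eta{M\eta}+\scalar h\eta\big),\qquad M\ge0,
\end{equation}
and let $B=M^{1/2}$. Let $\cG$ be the standard Gaussian measure on $\bbR^{qn}$. Denote by $\bP$ the joint law of $(\si,z)$, where
\[
z=B\eta+\xi,\qquad\text{with $\si\sim\mu$ and $\xi\sim\cG$ independent}.
\]
Let $\bar\mu$ be the law of $z$. Expanding $|z-B\eta|^2$ shows that the conditional law of $\si$ given $z$ is the product measure
\begin{equation}\label{eq:prod}
\pi_z=\bigotimes_i\pi_{z,i},\qquad\pi_{z,i}(a)\propto\exp\big(h^i_a+(Bz)^i_a\big).
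\end{equation}

\subsection{Hypercontractivity and block factorization}

\begin{definition}
Let $s,t>0$. A probability measure $\bN$ on $\Omega\times\bbR^{qn}$ satisfies $\HC(s,t)$ if, for all nonnegative functions $f=f(\si)$ and $g=g(z)$,
\[
\bN(fg)\le\|f\|_{L^{1+s}(\bN)}\|g\|_{L^{1+t}(\bN)} .
\]
\end{definition}

By duality, $\HC(s,t)$ says that $\|\bN(f\,|\,z)\|_{1+1/t}\le\|f\|_{1+s}$ for all $f\ge0$. The property becomes weaker as $s$ or $t$ increases. Below, $W_2$ is the quadratic Wasserstein distance.

\begin{lemma}\label{lem:conseq}
Let $\mu$ be given by \eqref{eq:quad}.
\begin{enumerate}
\item If $\bP$ satisfies $\HC(s,t)$ and $st<1$, then $C(\mu)\le(1+s)/(1-st)$.
\item If $\bP$ satisfies $\HC(\frac12,\frac12)$, then every probability measure $\nu=G\bar\mu$ with $G$ smooth, positive and bounded satisfies
\[
H(\nu\,|\,\bar\mu)\le\nu\big(|\nabla\log G|^2\big),\qquad W_2(\nu,\bar\mu)^2\le4H(\nu\,|\,\bar\mu).
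\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the entropic form of hypercontractivity \cite{CC}. Let $\bN$ have a bounded density with respect to $\bP$, with marginals $\bN_\si$ and $\bN_z$. In the entropy inequality $\bN(\log(fg))\le H(\bN\,|\,\bP)+\log\bP(fg)$, choose $f^{1+s}=d\bN_\si/d\mu$ and $g^{1+t}=d\bN_z/d\bar\mu$. Under $\HC(s,t)$ this gives
\begin{equation}\label{eq:dual}
\frac{H(\bN_\si\,|\,\mu)}{1+s}+\frac{H(\bN_z\,|\,\bar\mu)}{1+t}\le H(\bN\,|\,\bP).
\end{equation}

(1) Let $f\ge0$ with $\mu(f)=1$. For $\bN=f\bP$, \eqref{eq:dual} reads $\Ent_{\bar\mu}\pi_z(f)\le\frac{s(1+t)}{1+s}\Ent f$. By the chain rule,
\[
\frac{1-st}{1+s}\Ent f\le\bar\mu(\Ent_{\pi_z}f).
\]
We now argue as in \cite{CCP}. Put $\Phi(x)=x\log x$. Shearer's inequality for $\pi_z$, averaged over $z$, gives
\[
\gamma(\alpha)\,\bar\mu(\Ent_{\pi_z}f)\le\sum_A\alpha_A\,\bP\big[\Phi(f)-\Phi\big(\bP(f\,|\,z,\si_{A^c})\big)\big].
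\]
By Jensen's inequality, each expectation on the right can only increase when $z$ is removed from the conditioning. It then becomes $\mu(\Ent_Af)$.

(2) For $\bN=G\bP$ we have $H(\bN\,|\,\bP)=H(\nu\,|\,\bar\mu)$, so \eqref{eq:dual} gives $H(\bN_\si\,|\,\mu)\le\frac12H(\nu\,|\,\bar\mu)$. Each $\bP(\cdot\,|\,\si)$ is a translate of $\cG$. The chain rule and the Gaussian log-Sobolev inequality yield
\[
H(\nu\,|\,\bar\mu)\le H(\bN_\si\,|\,\mu)+\tfrac12\nu\big(|\nabla\log G|^2\big),
\]
and the first bound follows. It is a log-Sobolev inequality $H\le I/(2\rho)$ for $\bar\mu$ with $\rho=\frac12$, where $I$ is the relative Fisher information. By the Otto--Villani theorem \cite{OV}, such an inequality implies $W_2^2\le2H/\rho$. The theorem applies because $\bar\mu$ has finite second moments and a smooth log-density with bounded Hessian.
\end{proof}

The main step is the following statement.

\begin{proposition}\label{prop:boot}
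Let $\mu$ be given by \eqref{eq:quad}, and define $D$ from its marginals. Suppose that $0\le M\le\e D$ with $0<\e\le1/7500$, and put $s=2500\,\e\le\frac13$. If $\bP$ satisfies $\HC(\frac12,\frac12)$, then it satisfies $\HC(s,\frac13)$.
\end{proposition}

The hypotheses of this proposition are in force until the end of Section \ref{sec:close}. They imply that, for all $x\in\bbR^{qn}$,
\begin{equation}\label{eq:matrix}
\sum_i\frac{|(Bx)^i|^2}{L_i}\le\e|x|^2,\qquad\sum_i\frac{|(Mx)^i|^2}{L_i}\le\e^2\sum_iL_i|x^i|^2,
\end{equation}
because $\|D^{-1/2}B\|^2=\|D^{-1/2}MD^{-1/2}\|\le\e$.

\subsection{Extremizers}
Let
\[
\Lambda=\max\big\{\|\pi_z(f)\|_{L^4(\bar\mu)}:\ f\ge0,\ \|f\|_{L^{1+s}(\mu)}=1\big\}.
\]
The maximum exists since $\Omega$ is finite, and $\Lambda\ge1$. We must show that $\Lambda\le1$. Fix a maximizer $f$ and let $g(z)=(\pi_z(f)/\Lambda)^3$. Then $g>0$, $\|g\|_{L^{4/3}(\bar\mu)}=1$ and $\bP(fg)=\Lambda$. Among nonnegative functions of unit norm in $L^{1+s}(\mu)$, the function $f$ also maximizes the integral against $\bP(g\,|\,\si)$. The equality case of H\"older's inequality thus gives the second of the two relations
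\begin{equation}\label{eq:EL}
\pi_z(f)=\Lambda\,g(z)^{1/3},\qquad\bP(g\,|\,\si)=\Lambda\,f(\si)^s .
\end{equation}
In particular $f>0$, and $g$ is smooth, bounded, and bounded away from zero. From now on,
\[
\bN=\Lambda^{-1}fg\,\bP .
\]
By \eqref{eq:EL}, this probability measure has marginals $\bN_\si=f^{1+s}\mu$ and $\bN_z=g^{4/3}\bar\mu$.

\begin{lemma}\label{lem:inherit}
The measure $\bN$ satisfies $\HC(s,\frac13)$. In particular, for all $u=u(\si)\ge0$,
\begin{equation}\label{eq:hcN}
\|\bN(u\,|\,z)\|_{L^4(\bN)}\le\|u\|_{L^{4/3}(\bN)} .
\end{equation}
\end{lemma}

\begin{proof}
For $u=u(\si)\ge0$ and $v=v(z)\ge0$, the definition of $\Lambda$ gives
\[
\bN(uv)=\Lambda^{-1}\bP(fu\cdot gv)\le\|fu\|_{L^{1+s}(\mu)}\|gv\|_{L^{4/3}(\bar\mu)}=\|u\|_{L^{1+s}(\bN)}\|v\|_{L^{4/3}(\bN)} .
\]
Since $s\le\frac13$, duality gives \eqref{eq:hcN}.
\end{proof}

Define
\[
\Delta(z)=\bN(\eta\,|\,z)-\pi_z(\eta),\qquad Q=\sum_iL_i\,\bN\big(|\Delta^i|^2\big)<\infty .
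\]
We have $\bN(\cdot\,|\,z)=f\pi_z/\pi_z(f)$. Differentiating the first relation in \eqref{eq:EL} with the help of \eqref{eq:prod}, we find
\begin{equation}\label{eq:grad}
\nabla\log g=3B\Delta .
\end{equation}
Our goal is to prove that $Q=0$.

Let $E_{i,a}$ be the event $\{\si_i=a\}$ if $\mu(\si_i=a)\le\frac12$, and the event $\{\si_i\ne a\}$ otherwise. At each site the second case occurs for at most one color. Therefore
\begin{equation}\label{eq:events}
\mu(E_{i,a})\le p_i,\qquad\sum_a\ind_{E_{i,a}}\le2,\qquad|\Delta^i_a(z)|=\big|\bN(E_{i,a}\,|\,z)-\pi_z(E_{i,a})\big| .
\end{equation}
To record whether these events remain rare after tilting, set
\[
m_i(z)=\max_a\pi_z(E_{i,a}),\qquad\tilde m_i(z)=\max_a\bN(E_{i,a}\,|\,z),\qquad r_i=\bN\big(\max\{m_i,\tilde m_i\}\big).
\]
Since $\sum_a|\Delta^i_a|\le2$ and $|\Delta^i_a|\le\max\{m_i,\tilde m_i\}$, we have
\begin{equation}\label{eq:trivial}
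\bN\big(|\Delta^i|^2\big)\le2r_i .
\end{equation}
The next two subsections deal with the sites where $r_i$ is small and large, respectively.

\subsection{A one-site estimate}
We first bound from below the effect of a shift on a Gaussian average. Related comparisons between spin changes and Gaussian gradients appear in \cite{HS}. What matters here is that the gradient is integrated against the unshifted measure only.

\begin{lemma}\label{lem:shift}
Let $F$ be a smooth probability density with respect to $\cG$, such that $\log F$ and $\nabla F$ are bounded. For every $u\in\bbR^{qn}$,
\[
1-\int F(\xi+u)\,\cG(d\xi)\le\frac52\,e^{|u|^2/2}\Big(\int\scalar u{\nabla\log F}^2F\,d\cG\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
After a rotation, $u=(\ell,0,\dots,0)$ with $\ell\ge0$. Norms in this proof are those of $L^2(\cG)$. Write $\sqrt F=\zeta_0+\zeta$, where $\zeta_0$ is the Gaussian average of $\sqrt F$ over $\xi_1$. Put $j=\|\partial_1\sqrt F\|=\|\partial_1\zeta\|$. Orthogonality and the one-dimensional Gaussian Poincar\'e inequality give $\|\zeta_0\|\le1$ and $\|\zeta\|\le\min\{1,j\}$.

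Let $Z=e^{\ell\xi_1-\ell^2/2}$. This variable has mean $1$ and is independent of $\zeta_0$. Hence
\[
1-\int F(\xi+u)\,\cG(d\xi)=\cG\big(F(1-Z)\big)=2\cG\big(\zeta\zeta_0(1-Z)\big)+\cG\big(\zeta^2(1-Z)\big).
\]
By independence, $\|\zeta_0(1-Z)\|\le(e^{\ell^2}-1)^{1/2}\le\ell e^{\ell^2/2}$. So the first term is at most $2\ell je^{\ell^2/2}$. For the second term, use $1-Z\le\ell^2/2-\ell\xi_1$ and integrate by parts:
\[
\cG\big(\zeta^2(1-Z)\big)\le\tfrac12\ell^2\|\zeta\|^2-2\ell\,\cG(\zeta\,\partial_1\zeta)\le\ell j\big(\tfrac\ell2+2\big)\le3\ell je^{\ell^2/2}.
\]
It remains to note that $4\ell^2j^2=\int\scalar u{\nabla\log F}^2F\,d\cG$.
\end{proof}

\begin{lemma}\label{lem:local}
For every $i\in V$,
\[
\bN\big(|\Delta^i|^2\big)\le450\,s^{-2}\,r_i^{1/2}\,e^{2\e L_i}\,\bN\big(|(M\Delta)^i|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\si^{i,b}$ be $\si$ with the spin at $i$ replaced by $b$, and define
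\[
R(\si)=\max_{b\in[q]}\Big(1-\frac{f(\si^{i,b})}{f(\si)}\Big)\ge0 .
\]

\emph{Step 1: we show that $\bN(|\Delta^i|^2)\le4r_i^{1/2}\bN(R^2)$.}
Fix $z$ and the spins outside $i$, and write $\pi=\pi_{z,i}$ and $f_a=f(\si^{i,a})$. Under $\bN$, the conditional law of $\si_i$ is $\tilde\pi(a)\propto\pi(a)f_a$. For $T\subset[q]$,
\[
\tilde\pi(T)-\pi(T)=\sum_{a\in T,\,b\notin T}\tilde\pi(a)\pi(b)\Big(1-\frac{f_b}{f_a}\Big)=-\sum_{a\in T,\,b\notin T}\pi(a)\tilde\pi(b)\Big(1-\frac{f_a}{f_b}\Big).
\]
The two brackets are at most $R(\si^{i,a})$ and $R(\si^{i,b})$, respectively. Average over the spins outside $i$ under $\bN(\cdot\,|\,z)$. For $E=\{\si_i\in T\}$ this gives
\[
-\pi_z(E)\,\bN(R\,|\,z)\le\bN(E\,|\,z)-\pi_z(E)\le\bN(\ind_ER\,|\,z).
\]
By \eqref{eq:events} we have $\sum_a\pi_z(E_{i,a})^2\le2m_i$, and so
\begin{equation}\label{eq:two}
|\Delta^i|^2\le\sum_a\bN(\ind_{E_{i,a}}R\,|\,z)^2+2m_i\,\bN(R\,|\,z)^2 .
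\end{equation}
Take norms with respect to $\bN$. By \eqref{eq:hcN} and H\"older's inequality,
\[
\|\bN(\ind_{E_{i,a}}R\,|\,z)\|_2^2\le\|\ind_{E_{i,a}}R\|_{4/3}^2\le\bN(E_{i,a})^{1/2}\,\bN(\ind_{E_{i,a}}R^2).
\]
As $\bN(E_{i,a})\le r_i$, the sum in \eqref{eq:two} has expectation at most $2r_i^{1/2}\bN(R^2)$. The last term in \eqref{eq:two} has expectation at most
\[
2\|m_i\|_2\,\|\bN(R\,|\,z)\|_4^2\le2r_i^{1/2}\bN(R^2),
\]
where we used $m_i\le1$ and \eqref{eq:hcN}. This completes Step 1.

\emph{Step 2: we bound $R$.}
Fix $\si$ and $b$. Put $x=\eta(\si^{i,b})-\eta(\si)$ and $u=Bx$. The vector $x$ is supported on block $i$ and $|x|^2\le2$, so $|u|^2=\scalar x{Mx}\le2\e L_i$. Let
\[
F(\xi)=g(B\eta(\si)+\xi)/\bP(g\,|\,\si).
\]
Then $F\cG$ is the law of $z-B\eta(\si)$ under $\bN(\cdot\,|\,\si)$. By \eqref{eq:EL},
\[
\int F(\xi+u)\,\cG(d\xi)=\Big(\frac{f(\si^{i,b})}{f(\si)}\Big)^s .
\]
By \eqref{eq:grad}, $\nabla F$ is bounded and $\scalar u{\nabla\log g}^2=9\scalar x{M\Delta}^2\le18|(M\Delta)^i|^2$. Apply Lemma \ref{lem:shift} and the inequality $1-y\le(1-y^s)/s$, valid for $y>0$ by concavity. Taking the maximum over $b$ and squaring, we get
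\[
R(\si)^2\le\frac{25}4\cdot18\,s^{-2}e^{2\e L_i}\,\bN\big(|(M\Delta)^i|^2\,\big|\,\si\big).
\]
Averaging over $\si$ and using Step 1 proves the lemma.
\end{proof}

\subsection{The entropy cost of the remaining sites}
Let
\[
S=\{i\in V:\ r_i>6p_i^{1/16}\}.
\]
The next lemma is the only place where we use that $\bP$ satisfies $\HC(\frac12,\frac12)$.

\begin{lemma}\label{lem:cost}
One has $\sum_{i\in S}L_i\,\bN(|\Delta^i|^2)\le Q/3$.
\end{lemma}

\begin{proof}
\emph{Step 1: global bounds.}
Put $H_*=H(\bN_z\,|\,\bar\mu)=\frac43\bN(\log g)$. By Lemma \ref{lem:conseq}(2) and \eqref{eq:grad},
\[
H_*\le16\,\bN\big(\scalar\Delta{M\Delta}\big)\le16\e Q .
\]
The same lemma gives a coupling $(z,z')$ of $\bN_z$ and $\bar\mu$ with $\bbE|z-z'|^2\le4H_*$. Set $\omega_i=L_i^{-1}\bbE|(Bz-Bz')^i|^2$. By \eqref{eq:matrix},
\begin{equation}\label{eq:omega}
\sum_i\omega_i\le64\e^2Q .
\end{equation}

Let $H_i(z)$ be the relative entropy of $\bN(\si_i=\cdot\,|\,z)$ with respect to $\pi_{z,i}$, and let $k_i=\bN(H_i)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Using \eqref{eq:EL}, $\Lambda\ge1$ and $\bN(\log g)\ge0$, we obtain
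\[
\sum_ik_i\le\bN\Big(\log\frac f{\pi_z(f)}\Big)=\bN(\log f)-\tfrac13\bN(\log g)-\log\Lambda\le\bN(\log f).
\]
The conditional relative entropy of $z$ given $\si$ is nonnegative, so
\[
0\le\bN\Big(\log\frac g{\bP(g\,|\,\si)}\Big)\le\bN(\log g)-s\,\bN(\log f).
\]
Together these give
\begin{equation}\label{eq:k}
\sum_ik_i\le\frac{3H_*}{4s}\le\frac{12\e}s\,Q .
\end{equation}

\emph{Step 2: a bound on $r_i$.}
The dual form of $\HC(\frac12,\frac12)$ gives $\bar\mu(\pi_z(E)^3)\le\mu(E)^2$ for every $E\subset\Omega$. By \eqref{eq:events},
\[
\bar\mu(m_i^3)\le\sum_a\mu(E_{i,a})^2\le2p_i,\qquad\text{hence}\qquad\bar\mu\big(m_i>p_i^{1/4}\big)\le2p_i^{1/4}.
\]
Two coordinates of a vector $y\in\bbR^q$ differ by at most $\sqrt2|y|$. Thus \eqref{eq:prod} implies
\[
|\log m_i(z)-\log m_i(z')|\le\sqrt2\,|(Bz-Bz')^i| .
\]
If $m_i(z)>p_i^{1/8}$, then either $m_i(z')>p_i^{1/4}$ or the left side above is at least $L_i/8$. Markov's inequality under the coupling gives
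\begin{equation}\label{eq:bad}
\bN\big(m_i>p_i^{1/8}\big)\le2p_i^{1/4}+128\,\omega_i/L_i .
\end{equation}

Suppose instead that $m_i(z)\le p_i^{1/8}$, and put $\tau=L_i/16$. For each $a$, the entropy inequality gives
\[
\tau\,\bN(E_{i,a}\,|\,z)\le H_i(z)+\log\big(1+(e^\tau-1)p_i^{1/8}\big)\le H_i(z)+\tau p_i^{1/16},
\]
where we used $e^\tau-1\le\tau e^\tau$. For such $z$, therefore,
\[
\max\{m_i(z),\tilde m_i(z)\}\le p_i^{1/16}+16H_i(z)/L_i .
\]
Combining this with \eqref{eq:bad} yields
\[
r_i\le3p_i^{1/16}+(16k_i+128\,\omega_i)/L_i .
\]

\emph{Step 3: summation.}
For $i\in S$, the last bound gives $L_ir_i\le32k_i+256\,\omega_i$. By \eqref{eq:trivial}, \eqref{eq:omega} and \eqref{eq:k},
\[
\sum_{i\in S}L_i\,\bN\big(|\Delta^i|^2\big)\le\sum_i(64k_i+512\,\omega_i)\le\Big(\frac{768}{2500}+32768\,\e^2\Big)Q\le\frac Q3 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:boot}}\label{sec:close}
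If $i\notin S$, then $r_i^{1/2}\le\sqrt6\,e^{-L_i/32}$. Since $2\e\le1/64$ and $\sup_{L>0}L^2e^{-L/64}=(128/e)^2$, we have
\[
450\,L_i^2\,r_i^{1/2}e^{2\e L_i}\le450\sqrt6\,(128/e)^2\le2.5\cdot10^6 .
\]
Lemma \ref{lem:local} and \eqref{eq:matrix} now give
\[
\sum_{i\notin S}L_i\,\bN\big(|\Delta^i|^2\big)\le\frac{2.5\cdot10^6}{s^2}\sum_i\frac{\bN(|(M\Delta)^i|^2)}{L_i}\le\frac{2.5\cdot10^6\,\e^2}{s^2}\,Q=\frac25\,Q .
\]
Adding Lemma \ref{lem:cost}, we get $Q\le\frac{11}{15}Q$, so $Q=0$. The function $\Delta$ is continuous and $\bN_z$ has full support, hence $\Delta\equiv0$. By \eqref{eq:grad}, $g$ is constant, and its normalization forces $g\equiv1$. Therefore
\[
\Lambda=\bP(fg)=\mu(f)\le\|f\|_{L^{1+s}(\mu)}=1,
\]
which proves the proposition. \qed

\subsection{Interpolation and proof of Theorem \ref{th:main}}
If $\kappa=0$, then $\mu$ is a product measure. Assume that $0<\kappa\le1/K$. Since $\scalar\eta{D\eta}=\sum_iL_i$ does not depend on $\si$, the measure $\mu$ has the form \eqref{eq:quad} with $h^i_a=\psi_i(a)$ and
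\[
M=2(\G+\kappa D),\qquad0\le M\le\e D,\qquad\e=4\kappa\le1/7500 .
\]
Let $s=2500\,\e=10^4\kappa$.

\begin{lemma}\label{lem:path}
There is a continuous path $(h_\theta)_{\theta\in[0,1]}$ in $\bbR^{qn}$ such that the measures
\[
\mu_\theta(\si)\propto\exp\big(\tfrac\theta2\scalar\eta{M\eta}+\scalar{h_\theta}\eta\big)
\]
all have the same one-site marginals as $\mu$, and $\mu_1=\mu$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of $x\in\bbR^{qn}$ with $\sum_ax^i_a=0$ for all $i$. On $\mathcal H$ consider
\[
\Psi_\theta(x)=\log\sum_\si\exp\big(\tfrac\theta2\scalar\eta{M\eta}+\scalar x{\eta-\mu(\eta)}\big).
\]
For $x\in\mathcal H\setminus\{0\}$, the function $\si\mapsto\scalar x\eta$ is not constant. So $\Psi_\theta$ is strictly convex. Moreover $\max_\si\scalar x{\eta-\mu(\eta)}>0$, because $\mu$ has full support. It follows that $\Psi_\theta(x)\to\infty$ as $|x|\to\infty$, uniformly in $\theta$. Thus $\Psi_\theta$ has a unique minimizer $h_\theta$, which is continuous in $\theta$. The gradient at $h_\theta$ is $\mu_\theta(\eta)-\mu(\eta)\in\mathcal H$, and it must vanish. Finally, the projection of $h$ onto $\mathcal H$ is a critical point of $\Psi_1$, so $\mu_1=\mu$.
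\end{proof}

Let $\bP_\theta$ be the joint law associated with $\mu_\theta$ and the matrix $\theta M$. It is continuous in $\theta$ in total variation, and the conditional laws \eqref{eq:prod} are continuous in $\theta$ for each $z$. The matrix $D$ is the same for all $\theta$, and $0\le\theta M\le\e D$. Hence Proposition \ref{prop:boot} applies along the whole path. Define
\[
\Theta=\{\theta\in[0,1]:\ \bP_\theta\text{ satisfies }\HC(s,\tfrac13)\}.
\]
Under $\bP_0$ the variables $\si$ and $z$ are independent, so $0\in\Theta$. The set $\Theta$ is closed: it suffices to test $\HC(s,\frac13)$ on bounded functions, and for these both sides are continuous in $\theta$.

We claim that $\Theta$ is open in $[0,1]$. Let $\theta\in\Theta$, so that $\bP_\theta$ also satisfies $\HC(\frac13,\frac13)$. By Proposition \ref{prop:boot}, it is enough to prove $\HC(\frac12,\frac12)$ in a neighborhood of $\theta$. Suppose this fails. Then there are $\theta_k\to\theta$ and $f_k\ge0$ with $\mu_{\theta_k}(f_k)=1$ such that
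\begin{equation}\label{eq:viol}
\|\bP_{\theta_k}(f_k\,|\,z)\|_{L^3(\bP_{\theta_k})}>\|f_k\|_{L^{3/2}(\bP_{\theta_k})} .
\end{equation}
The $f_k$ are uniformly bounded, so we may assume that $f_k\to f_\infty$. With norms taken under $\bP_\theta$,
\[
\|f_\infty\|_{3/2}\le\|\bP_\theta(f_\infty\,|\,z)\|_3\le\|\bP_\theta(f_\infty\,|\,z)\|_4\le\|f_\infty\|_{4/3}.
\]
This forces $f_\infty$ to be constant, so $f_\infty\equiv1$.

By \eqref{eq:viol}, $f_k$ is not constant. Write $f_k=1+\delta_ku_k$, with $\|u_k\|_\infty=1$ and $0<\delta_k\to0$. Along a subsequence $u_k\to u$, where $u\ne0$ and $\mu_\theta(u)=0$. For fixed $r>1$, on any probability space and uniformly over centered $v$ with $\|v\|_\infty\le1$,
\[
\|1+\delta v\|_r=1+\tfrac12(r-1)\delta^2\|v\|_2^2+O(\delta^3).
\]
Applied to \eqref{eq:viol}, this expansion gives $\|\bP_\theta(u\,|\,z)\|_2^2\ge\frac14\|u\|_2^2$. Applied to $\HC(\frac13,\frac13)$ and the function $1+\delta u$, it gives $\|\bP_\theta(u\,|\,z)\|_2^2\le\frac19\|u\|_2^2$. This contradiction proves the claim.

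Thus $\Theta=[0,1]$, and $\bP=\bP_1$ satisfies $\HC(s,\frac13)$. By Lemma \ref{lem:conseq}(1),
\[
C(\mu)\le\frac{1+s}{1-s/3}\le1+2s\le1+K\kappa .
\]
The last assertion of the theorem follows from $\kappa\le\|\G\|/\min_iL_i$. \qed

\section{Proof of Theorem \ref{th:crit} and Proposition \ref{prop:lower}}

\subsection{Covariance estimate}
Fix $n$ and $q$. Let $\chi(x)$ be the supremum of $\lambda(\cov_\mu(\eta))$ over all systems \eqref{eq:spin} with $0\le\G\le x\,\mathrm{Id}$ and arbitrary self potentials. The function $\chi$ is nondecreasing, and $\chi\le n$ because $|\eta|^2=n$. We bound it near $x=1$ by showing that the potential of the Gaussian field is at least as convex as in the Curie--Weiss model. Concentration then follows from the Pr\'ekopa--Leindler inequality, by the argument of \cite{Maurey,BL}.

\begin{lemma}\label{lem:cov}
There is an absolute constant $K_1$ such that, for all $x\ge0$,
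\[
\chi(x)\le K_1\big(\sqrt n+n(x-1)_+\big).
\]
\end{lemma}

\begin{proof}
The function $v\mapsto2\log\cosh\sqrt v$ is increasing and concave on $[0,\infty)$. The difference $v-2\log\cosh\sqrt v$ is positive for $v>0$. It behaves like $v^2/6$ at zero and like $v$ at infinity. So there is an absolute constant $c_0\in(0,1)$ with
\begin{equation}\label{eq:cosh}
2\log\cosh\sqrt v\le v-c_0\min\{v,v^2\},\qquad v\ge0 .
\end{equation}
By monotonicity and the bound $\chi\le n$, it suffices to treat $1\le x\le1+c_0/2$.

Use Section \ref{sec:field} with $M=2\G$, so that $\|B\|^2\le2x$. The density of $\bar\mu$ is proportional to $e^{-U}$, where
\[
U(z)=\tfrac12|z|^2-\sum_i\log\sum_a\exp\big(h^i_a+(Bz)^i_a\big).
\]
Given $w\in\bbR^{qn}$, put $X_i=(Bw)^i_{\si_i}$. Then
\[
U(z+w)+U(z-w)-2U(z)=|w|^2-\sum_i\log\big[\pi_z(e^{X_i})\,\pi_z(e^{-X_i})\big].
\]
The variable $X_i$ lies in an interval of length $2\ell_i$, where $\ell_i=|(Bw)^i|/\sqrt2$. The product in brackets is unchanged by adding a constant to $X_i$, so we may assume that $|X_i|\le\ell_i$. By the arithmetic-geometric mean inequality, the product is at most $\pi_z(\cosh X_i)^2\le\cosh^2\ell_i$. Since $\sum_i\ell_i^2\le x|w|^2$, concavity and \eqref{eq:cosh} give
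\begin{align*}
U(z+w)+U(z-w)-2U(z)&\ge|w|^2-2n\log\cosh\big(|w|\sqrt{x/n}\big)\\
&\ge|w|^2\big(c_0\min\{1,|w|^2/n\}-(x-1)\big).
\end{align*}
Define $r_0>0$ by $r_0^2=\sqrt n+2n(x-1)/c_0$. For $|w|\ge r_0$, the minimum above is at least $n^{-1/2}$ and at least $2(x-1)/c_0$. The last expression is then at least $c_0|w|^2/(2\sqrt n)$.

The Pr\'ekopa--Leindler inequality states that if nonnegative functions satisfy $F_0(\frac{z_1+z_2}2)^2\ge F_1(z_1)F_2(z_2)$ for all $z_1,z_2$, then $(\int F_0)^2\ge\int F_1\int F_2$. Let $S_1,S_2$ be closed sets at distance at least $2r$, with $r\ge r_0$. Take
\[
F_1=\ind_{S_1}e^{-U},\qquad F_2=\ind_{S_2}e^{-U},\qquad F_0=e^{-c_0r^2/(4\sqrt n)}e^{-U}.
\]
We obtain $\bar\mu(S_1)\bar\mu(S_2)\le e^{-c_0r^2/(2\sqrt n)}$. Consequently, a $1$-Lipschitz function $G$ deviates from its median by $2r$ or more with probability at most $4e^{-c_0r^2/(2\sqrt n)}$, for every $r\ge r_0$. Integrating this tail gives
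\[
\var_{\bar\mu}G\le4r_0^2+32\sqrt n/c_0 .
\]

Now let $u$ be a unit vector and $G(z)=\pi_z(\scalar u\eta)$. The variable $u^i_{\si_i}$ lies in an interval of length $\sqrt2|u^i|$, so its variance is at most $|u^i|^2/2$. Since $\pi_z$ is a product, $\cov_{\pi_z}(\eta)\le\frac12\mathrm{Id}$. Hence $|\nabla G|=|B\cov_{\pi_z}(\eta)u|\le\sqrt{2x}/2\le1$. The law of total variance gives
\[
\var_\mu\scalar u\eta\le\tfrac12+4r_0^2+32\sqrt n/c_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:crit}}
We use two facts from \cite{CCP}. The first is the stochastic localization bound obtained from Lemmas 3.2 and 3.5 there, in the proof of Theorem 2.2. Let $\G\ge0$. Suppose that, for each $t\in[0,1]$, all systems with interaction matrix $(1-t)\G$ and arbitrary self potentials satisfy $\lambda(\cov(\eta))\le k(t)$. Then
\[
\log C(\mu)\le2\lambda(\G)\int_0^1k(t)\,dt .
\]
Taking $k(t)=\chi((1-t)\lambda(\G))$ gives $\log C(\mu)\le2\int_0^{\lambda(\G)}\chi(x)\,dx$. The second fact is that $\chi(x)\le1/(2(1-x))$ for $x<1$. This is \cite[Lemma 3.4]{CCP}, extended to singular $\G$ by continuity.

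Put $y=\sqrt n\,(\lambda(\G)-1)_+$. Use the second fact on $[0,1-n^{-1/2}]$ and Lemma \ref{lem:cov} beyond this interval. We get
\[
\log C(\mu)\le\tfrac12\log n+2K_1\big(1+y+\tfrac12y^2\big)\le\tfrac12\log n+3K_1+2K_1y^2 ,
\]
which proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Let $\rho=\rho(\si)\in\bbR^q$ be the vector of color frequencies, $\rho_a=\frac1n\sum_i\eta^i_a$. One always has $|\rho|^2\ge1/q$, and $\mu(\rho_a)=1/q$ by symmetry. Take $\alpha$ uniform on singletons and expand \eqref{eq:shearer} to second order around $f\equiv1$. This gives
\[
\var_\mu F\le C(\mu)\sum_i\mu\big(\var(F\,|\,\si_{V\setminus\{i\}})\big)
\]
for every function $F$. Apply it to $F=\rho_a$ and sum over $a$. At each site the conditional variances of the $\eta^i_a$ sum to at most $1$, so
\begin{equation}\label{eq:colors}
\mu(|\rho|^2)-\frac1q=\sum_a\var_\mu\rho_a\le\frac{C(\mu)}n .
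\end{equation}
It therefore suffices to show that $\Omega_0=\{\si:|\rho|^2\le2/q\}$ satisfies $\mu(\Omega_0)\le\frac12$ with probability tending to one.

Write $\mu\propto e^{\beta X}$, where $X(\si)=n^{-1/2}\sum_{i,j}W_{ij}\ind_{\si_i=\si_j}$. This is a centered Gaussian variable of variance at most $2n|\rho|^2$, which is at most $4n/q$ on $\Omega_0$. By a union bound, outside an event of probability at most $q^{-n/8}$,
\[
\max_{\Omega_0}X\le3n\sqrt{(\log q)/q}\le n/4 .
\]
The last inequality uses $q\ge1000$.

Next consider configurations that use two colors, encoded by $x\in\{-1,1\}^n$. For these,
\[
X=n^{-1/2}\sum_{i<j}W_{ij}x_ix_j+n^{-1/2}\sum_{i\le j}W_{ij},
\]
and the second term is $o(n)$ in probability. As in \cite{ALR}, set $x_1=1$ and let $x_j$ be the sign of $\sum_{i<j}W_{ij}x_i$, for $j=2,\dots,n$ in turn. These sums are independent centered Gaussians with variances $j-1$. The first term is therefore $(\frac23\sqrt{2/\pi}+o(1))n$ in probability. Since $\frac23\sqrt{2/\pi}>\frac12$, we have $\max_\Omega X\ge n/2$ with probability tending to one. When both bounds hold,
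\[
\mu(\Omega_0)\le q^ne^{\beta n/4}e^{-\beta n/2}=e^{-n(\beta/4-\log q)},
\]
and this tends to zero because $\beta>4\log q$. \qed

\begin{thebibliography}{99}

\bibitem{ALR} M.~Aizenman, J.~L.~Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112, 1987.

\bibitem{AJKPV} N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham, and T.-D.~Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.

\bibitem{AKV} N.~Anari, F.~Koehler, and T.-D.~Vuong. Trickle-down in localization schemes and applications. \emph{STOC}, 2024.

\bibitem{BER} A.~S.~Bandeira, A.~El~Alaoui, and A.~R\"odder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813.

\bibitem{BB} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.

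\bibitem{BCCPSV} A.~Blanca, P.~Caputo, Z.~Chen, D.~Parisi, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. arXiv:2103.07459.

\bibitem{BLO} M.~Boban, A.~Li, and S.~Oveis~Gharan. Rank-1-perturbed trickledown theorems: mixing time of Glauber dynamics for the Sherrington--Kirkpatrick model up to $\beta\le\frac12+\e$. arXiv:2609.13138.

\bibitem{BL} S.~G.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.

\bibitem{BGP} M.~Bordewich, C.~Greenhill, and V.~Patel. Mixing of the Glauber dynamics for the ferromagnetic Potts model. \emph{Random Structures Algorithms} 48, 2016.

\bibitem{CCP} P.~Caputo, Z.~Chen, and D.~Parisi. Factorizations of relative entropy using stochastic localization. arXiv:2503.19419.

\bibitem{CP} P.~Caputo and D.~Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.} 388, 2021.

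\bibitem{CC} E.~A.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009.

\bibitem{CCYZ} X.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413.

\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.

\bibitem{Cuff} P.~Cuff, J.~Ding, O.~Louidor, E.~Lubetzky, Y.~Peres, and A.~Sly. Glauber dynamics for the mean-field Potts model. \emph{J. Stat. Phys.} 149, 2012.

\bibitem{DLP} J.~Ding, E.~Lubetzky, and Y.~Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. \emph{Comm. Math. Phys.} 289, 2009.

\bibitem{EKZ} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.

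\bibitem{HS} \emph{Functional inequalities for spin systems via the Hubbard--Stratonovich transformation}. Preprint, arXiv:2612.32699.

\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406.

\bibitem{GP} H.~Guo and C.~Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

\bibitem{Kim} H.~Kim. Color symmetry in the Potts spin glass at high temperature. arXiv:2603.01435.

\bibitem{Maurey} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.

\bibitem{Mourrat} J.-C.~Mourrat. Color symmetry breaking in the Potts spin glass. Preprint, 2024.

\bibitem{Nair} C.~Nair. Equivalent formulations of hypercontractivity using information measures. \emph{International Zurich Seminar on Communications}, 2014.

\bibitem{OAI} OpenAI. A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint, github.com/openai/math, 2026.

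\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem{PS} V.~Paliy and Y.~Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777.

\bibitem{Plefka} T.~Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. \emph{J. Phys. A} 15, 1982.

\bibitem{Wang} S.~Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

\end{thebibliography}

\end{document}
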